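# A NOTE ON THE LEAST WEIGHT FOR ONE-STAGE CONTRACTION IN DYNAMIC PROGRAMMING WITH UNBOUNDED REWARDS

Claude

*Autonomous unpublished manuscript*

> Van Nunen and Wessels derive from Lippman's conditions a one-stage contraction in a weighted supremum norm, for every factor above the discount bound. Here Lippman's moment inequalities are replaced by a single inequality with a concave bound, and the pointwise least weight valid for all processes satisfying it is found explicitly. In the worst case over these processes, no other metric can reduce the distortion of the original norm by more than a factor $e$. The inequality is also necessary for weights with all these factors to exist, provided the states are countable and the actions finite. Necessity extends to compact action spaces under either of two standard continuity assumptions, in one case up to a null set of states.

Van Nunen and Wessels [9] re-examine the conditions under which Lippman [7] obtained Denardo's $N$-stage contraction [1] for discounted semi-Markov decision processes with unbounded rewards. By adding a constant to Lippman's function they obtain contraction in one stage, in a weighted supremum norm of the type studied by Wessels [13]. Their inequality for the weight has become a standard assumption [6, Ch. 8], and Toda [12] gives a matrix version of it. Several criteria for the existence of a weight are known. Van Hee and Wessels [5] give characterizations by lifetimes and spectral radii. Feinberg and Huang [4, Proposition 1] start from uniform transience, and Peng, Stachurski and Yeh [10, Lemma 3.6] from $N$-stage contraction.

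These criteria concern the long-run behavior of the process. A condition like Lippman's concerns one transition, and it delivers all contraction factors from one function. This note settles two questions about such conditions which, to our knowledge, have not been treated: how small a weight they guarantee, and whether they are necessary.

We keep the notation of [9]. The state space $S$ and the action space $A$ are measurable spaces, and all data, policies and functions are measurable. In state $x$, action $a$ yields a reward $r(x,a)$, an expected discount $\beta(x,a)$ over the sojourn time, and a next state with distribution $q(\cdot\mid x,a)$. Throughout, $0<\beta(x,a)\le\beta<1$. Put $p(\cdot\mid x,a)\equiv\beta(x,a)q(\cdot\mid x,a)$ and, for a policy $f:S\to A$,

$$(P_fu)(x)\equiv\int_S u(y)\,p(dy\mid x,f(x)),\qquad (T_fu)(x)\equiv r(x,f(x))+(P_fu)(x).$$

Let $B_v$ be the Banach space of functions with $\|u\|_v\equiv\sup_x|u(x)|/v(x)<\infty$. Call a finite positive function $v$ a *$\rho$-weight* if $|r(x,a)|/v(x)$ is bounded and

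$$\int_S v(y)\,p(dy\mid x,a)\le\rho v(x)\quad\text{for all }x,a.$$

Every $T_f$ is then a $\rho$-contraction on $B_v$, because $|T_fu_1-T_fu_2|\le\|u_1-u_2\|_vP_fv$.

Lippman requires a function $\ell\ge1$, an integer $m\ge1$ and positive numbers $b,M$ with

$$|r(x,a)|\le M\ell(x)^m,\qquad \int_S\ell(y)^n q(dy\mid x,a)\le[\ell(x)+b]^n\quad(n=1,\dots,m).$$

It is shown in [9] that $(\ell+c)^m$ is then a $\rho$-weight for $\rho>\beta$ and $c\ge b[(\rho/\beta)^{1/m}-1]^{-1}$.

Our conditions, referred to as (C), are as follows. There are numbers $M$ and $\gamma$ with $\beta\le\gamma<1$, a finite function $w\ge1$, and a concave function $h$ on $[1,\infty)$ for which $h(s)/s$ is nonincreasing with limit 1, such that for all $x,a$

$$|r(x,a)|\le Mw(x),\qquad \int_S w(y)\,p(dy\mid x,a)\le\gamma\,h(w(x)).$$

Lippman's conditions imply (C) with $\gamma=\beta$, $w=\ell^m$ and $h(s)=(s^{1/m}+b)^m$. Only his last inequality is used, and $m\ge 1$ need not be an integer. A suitable $h$ exists exactly when, for every $\varepsilon>0$, there is a $c_\varepsilon\ge0$ with

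$$\int_S w(y)\,p(dy\mid x,a)\le\gamma[(1+\varepsilon)w(x)+c_\varepsilon]\quad\text{for all }x,a.\tag{1}$$

Indeed, one may take for $h$ the infimum of these affine bounds. From (1) it is clear that adding a constant to $w$, as in [9], produces *some* $\rho$-weight for each $\rho>\gamma$. Our concern is the best one.

Let $h_n$ be the $n$th iterate of $h$, with $h_0(s)=s$. The function $h(s)-s$ is concave and nonnegative, hence nondecreasing. Fix $\rho$ with $\gamma<\rho<1$ and put $\theta\equiv\gamma/\rho$. If $\theta h(1)\le1$, put $\Phi(s)\equiv s$. Otherwise let $s^*$ maximize $\theta h(s)-s$ on $[1,\infty)$, and put

$$\kappa\equiv\frac{\theta h(s^*)-s^*}{1-\theta},\qquad \Phi(s)\equiv\max\{s,\ \theta^{n}[h_{n}(s)+\kappa]\},\tag{2}$$

where $n=n(s)$ is the least integer $n\ge1$ with $h_n(s)\ge s^*$. In this case $\kappa>0$, and $n(s)$ is bounded because each iteration adds at least $h(1)-1>0$.

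For the converse we take $A$ compact metric and use the two customary kinds of continuity (cf. [6, §§8.3, 8.5]).

- A weight $v$ is *measurably regular* if $\int u\,dp(\cdot\mid x,a)$ is continuous in $a$, for every $x$ and every $u$ with $|u|\le1+v$. This is automatic if $A$ is finite.
- A weight $v$ is *continuously regular* if $S$ is a locally compact separable metric space, $v$ is continuous, and the same integral is continuous in $(x,a)$ for every continuous $u$ with $|u|\le1+v$.

**THEOREM.** (a) *Under (C), for every $\rho$ with $\gamma<\rho<1$, the function $v\equiv\Phi(w)$ is a $\rho$-weight, and $w\le v\le\Phi(1)w$. Hence every $T_f$ is a one-stage $\rho$-contraction on $B_v=B_w$.*

(b) *For every $\gamma$ and $h$ there is a process satisfying (C), with $\beta(x,a)\equiv\gamma$, in which the following holds for all such $\rho$. Every $\rho$-weight $V\ge w$ satisfies $V\ge\Phi(w)$. Moreover, if all $T_f$ are $\rho$-contractions for a metric $d$ on $B_w$ with*

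$$\|u_1-u_2\|_w\le d(u_1,u_2)\le D\|u_1-u_2\|_w,$$

*then $D\ge\Phi(1)/e$. For Lippman's $h$ this process satisfies Lippman's conditions.*

(c) *Conversely, let $A$ be compact metric, let $\beta\le\gamma<1$, and suppose that a $\rho$-weight exists for every $\rho$ with $\gamma<\rho<1$.*

(i) *If these weights are measurably regular, then for any probability measure $\nu$ on $S$, (C) holds with this $\gamma$ on a set $S_0$ which has $\nu(S_0)=1$ and which the process cannot leave. For countable $S$ one may take $S_0=S$.*

(ii) *If they are continuously regular, then (C) holds with this $\gamma$ on all of $S$, with $w$ continuous.*

The optimality in (b) refers to the class of processes described by $\gamma$ and $h$; a particular process may admit a smaller weight. In (c) the given weights need not define equivalent norms. The theorem replaces them by weights that all come from one function and act on one Banach space.

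We divide the proof into five lemmas. The first two use the method of least concave majorants from optimal stopping [3]. The last two build an unbounded function as a sum of bounded ones, a device used for recurrence by Mertens, Samuel-Cahn and Zamir [8] and for non-explosion by Spieksma [11]. Concave bounds on a *negative* drift are familiar from Douc, Fort, Moulines and Soulier [2].

**LEMMA 1.** *Under (C), the function $v=\Phi(w)$ satisfies $w\le v\le\Phi(1)w$ and $\int v\,dp(\cdot\mid x,a)\le\rho v(x)$ for all $x,a$.*

PROOF. Let $\mathcal F$ be the class of positive concave functions $F$ on $[1,\infty)$ for which $F(s)/s$ is nonincreasing. Such an $F$ is continuous and nondecreasing, and $F\circ h\in\mathcal F$. Each right tangent of $F$ has nonnegative slope and nonnegative intercept. Since $p/\gamma$ has mass at most 1, integrating the tangent at $h(w(x))$ gives

$$\int_S F(w(y))\,p(dy\mid x,a)\le\gamma F(h(w(x))).\tag{3}$$

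If $\theta h(1)\le1$, then $\theta h(s)\le s$ for all $s$, and the lemma follows from (C). So let $\theta h(1)>1$. By the choice of $\kappa$,

$$\theta[h(s)+\kappa]\le s+\kappa,\quad\text{with equality at }s=s^*.\tag{4}$$

Put $\Psi_0(s)\equiv s+\kappa$ and

$$\Psi_{j+1}(s)\equiv\begin{cases}\theta\Psi_j(h(s)),&s<s^*,\\ s+\kappa,&s\ge s^*.\end{cases}$$

We show by induction that $\Psi_j\in\mathcal F$ and $\Psi_j(s)\le s+\kappa$. Given this for $j$, the function $G\equiv\theta\Psi_j\circ h$ belongs to $\mathcal F$. By (4) it lies below the line $s+\kappa$, and it meets this line at $s^*$ because $h(s^*)\ge s^*$. If $s^*>1$, the left derivative of $G$ at $s^*$ is therefore at least 1, so continuing $G$ by the line preserves concavity. The ratio $\Psi_{j+1}(s)/s$ is continuous and is nonincreasing on both pieces. This completes the induction.

As $n(s)$ is bounded, $\Psi_j$ equals a fixed function $\Psi$ for all large $j$. It satisfies

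$$\theta\Psi(h(s))=\theta^{n(s)}[h_{n(s)}(s)+\kappa].$$

This quantity equals $\Psi(s)$ for $s\le s^*$, and by (4) it is at most $\Psi(s)$ for $s>s^*$. Since $\Psi(s)/s$ decreases to 1, we have $s\le\Psi(s)\le\Psi(1)s$. Thus

$$\Phi(s)=\max\{s,\theta\Psi(h(s))\}\le\Psi(s),\qquad\Phi(1)=\Psi(1),$$

which gives the bounds on $v$. Finally, by (3),

$$\int_S v(y)\,p(dy\mid x,a)\le\int_S\Psi(w(y))\,p(dy\mid x,a)\le\gamma\Psi(h(w(x)))\le\rho v(x).$$

For part (b) take $S=[1,\infty)$, $w(x)=r(x,a)=x$ and $\beta(x,a)=\gamma$. An action is a triple $(y,z,\eta)$ with $y,z\ge1$ and $0\le\eta\le1$. If $(1-\eta)y+\eta z\le h(x)$, it leads from $x$ to $y$ with probability $1-\eta$ and to $z$ with probability $\eta$. Otherwise it leaves $x$ unchanged. This process satisfies (C). For Lippman's $h$, the function $\ell(x)=x^{1/m}$ satisfies his last inequality, and the others follow by Jensen's inequality.

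**LEMMA 2.** *In this process every $\rho$-weight $V\ge w$ satisfies $V\ge\Phi(w)$.*

PROOF. We may assume $\theta h(1)>1$. Let $1\le y\le h(x)<z$ and $\eta=(h(x)-y)/(z-y)$. Then $V(x)\ge\theta[(1-\eta)V(y)+\eta z]$. Letting $z\to\infty$ gives

$$V(x)\ge\theta[V(y)-y+h(x)]\quad\text{for }1\le y\le h(x).\tag{5}$$

With $x=y=s^*$ this yields $V(s^*)-s^*\ge\kappa$. Taking $y=s^*$ in (5), we then get $V(x)\ge\theta[h(x)+\kappa]$ whenever $h(x)\ge s^*$. Taking $y=h(x)$, we get $V(x)\ge\theta V(h(x))$ for all $x$. Hence, with $n=n(x)$,

$$V(x)\ge\theta^{n-1}V(h_{n-1}(x))\ge\theta^n[h_n(x)+\kappa].$$

**LEMMA 3.** *Let $\Gamma(s)\equiv\sup_{n\ge0}\theta^nh_n(s)$. Then $\Phi(s)\le e\,\Gamma(s)$ for all $s\ge1$.*

PROOF. Since $\Gamma(s)\ge s$, only the second term of the maximum in (2) needs attention. Put

$$n=n(s),\qquad y=h_n(s),\qquad\Delta=h(s^*)-s^*,\qquad\mu=\theta/(1-\theta).$$

Then $\kappa=\mu\Delta-s^*\le\mu\Delta$. As $y\ge s^*$, each further iteration of $h$ adds at least $\Delta$, so

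$$y+j\Delta\le h_{n+j}(s)\le\theta^{-n-j}\Gamma(s)\qquad(j=0,1,\dots).$$

Write $\mu=j+t$ with $j$ an integer and $0\le t<1$. Average the inequalities for $j$ and $j+1$ with weights $1-t$ and $t$. Since $1/\theta=1+1/\mu$,

$$\theta^n(y+\kappa)\le\theta^n(y+\mu\Delta)\le(1+1/\mu)^j(1+t/\mu)\,\Gamma(s)\le e\,\Gamma(s).$$

Now let $d$ be as in (b), and let $f$ be the policy that moves $x$ to $h(x)$. Then $T_f^nw-T_f^n0=\gamma^nh_n$, so

$$\gamma^nh_n(1)\le d(T_f^nw,T_f^n0)\le\rho^nD.$$

Therefore $D\ge\Gamma(1)\ge\Phi(1)/e$. Parts (a) and (b) are proved.

**LEMMA 4.** *Let $(Lu)(x)\equiv\sup_a\int u\,d\tilde q(\cdot\mid x,a)$, where the measures $\tilde q(\cdot\mid x,a)$ have mass at most 1. Let $1\le N_1<N_2<\cdots$ tend to infinity, let $\varepsilon_k\downarrow0$, and let $g$ and $t_k$ be functions with*

$$t_k\ge(g-N_k)^+,\qquad Lt_k\le(1+\varepsilon_k)t_k.$$

*Then $w\equiv N_1+\sum_k\min\{t_k,N_{k+1}-N_k\}$ satisfies $w\ge g$. Wherever $w$ is finite, it also satisfies $Lw\le h(w)$, with*

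$$h(s)\equiv\inf_{j\ge1}\Big[(1+\varepsilon_j)s+\sum_{k<j}\varepsilon_k(N_{k+1}-N_k)\Big].$$

*This $h$ is concave, and $h(s)/s$ decreases to 1.*

PROOF. Let $u_k$ be the $k$th summand of $w$. Then

$$\sum_ku_k\ge\sum_k\min\{(g-N_k)^+,N_{k+1}-N_k\}=(g-N_1)^+,$$

so $w\ge g$. The operator $L$ is monotone and countably subadditive, and $L1\le1$. Hence $Lu_k\le(1+\varepsilon_k)u_k$ and, for every $j$,

$$Lw\le w+\sum_k\varepsilon_ku_k\le w+\varepsilon_jw+\sum_{k<j}\varepsilon_k(N_{k+1}-N_k).$$

The properties of $h$ follow from its definition.

**LEMMA 5.** *Under the assumptions of (c), take $\tilde q=p/\gamma$ and $\varepsilon_k=2/k$. The data of Lemma 4 can be chosen with $g\ge|r|$ and as follows. In case (i), $\sum_kt_k<\infty$ $\nu$-almost everywhere. In case (ii), the $t_k$ are continuous and $\sum_kt_k$ converges uniformly on compact sets.*

PROOF. For each $k$ choose a regular weight with $Lv_k\le(1+1/k)v_k$. Multiplying it by a positive constant or adding one preserves this inequality and regularity. So we may assume $v_k\ge|r|$ and $v_k\ge k$. Put $g\equiv\inf_kv_k$. In case (ii), $g$ is locally a minimum of finitely many $v_k$, and hence continuous.

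Call a function $u\ge0$ *admissible* if it is bounded by a multiple of some $v_k$ and, in case (ii), is continuous. If $u$ is admissible, then so is $Lu$. In case (i) the supremum may be taken over a countable dense subset of $A$. In case (ii) it is the maximum of a jointly continuous function over a compact set.

If admissible functions $u_N$ decrease to 0, then $\int u_N\,dp(\cdot\mid x,a)\downarrow0$ by dominated convergence. By Dini's theorem the convergence is uniform in $a$, so $Lu_N\downarrow0$. By induction, $L^n(g-N)^+\downarrow0$ as $N\to\infty$, for every $n$.

Now define

$$t_{k,N}\equiv\sum_{n=0}^\infty(1+\varepsilon_k)^{-n}L^n(g-N)^+.$$

The $n$th term is at most $[(k+1)/(k+2)]^nv_k$. Therefore $t_{k,N}$ is admissible and decreases to 0 as $N\to\infty$. Also $t_{k,N}\ge(g-N)^+$, and countable subadditivity gives $Lt_{k,N}\le(1+\varepsilon_k)t_{k,N}$.

We put $t_k\equiv t_{k,N_k}$, with integers $1\le N_1<N_2<\cdots$ chosen as follows. In case (i), require $\nu\{t_k>2^{-k}\}\le2^{-k}$ and apply the Borel–Cantelli lemma. In case (ii), take increasing compact sets $K_k$ whose interiors cover $S$. Dini's theorem allows us to require $t_k\le2^{-k}$ on $K_k$.

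Lemmas 4 and 5 give part (c). In case (ii), $w$ is finite and continuous. In case (i), the set $S_0\equiv\{w<\infty\}$ has $\nu$-measure 1. It cannot be left, because $Lw$ is finite on it. For countable $S$, choose $\nu$ positive at every state. This completes the proof of the theorem.

**REMARKS.** (1) Under Lippman's conditions put $\theta=\beta/\rho$. The weight is $\ell^m$ itself if $\theta(1+b)^m\le1$. Otherwise it is

$$v=\max\{\ell^m,\ \theta^n[(\ell+nb)^m+\kappa]\},\qquad n=\max\{1,\lceil(t^*-\ell)/b\rceil\},$$

where

$$t^*=\max\Big\{1,\frac{b}{\theta^{-1/(m-1)}-1}\Big\},\qquad\kappa=\frac{\theta(t^*+b)^m-(t^*)^m}{1-\theta},$$

with $t^*=1$ if $m=1$. It coincides with Lippman's own weight $\ell^m$ wherever $\ell$ is large. By (b) it is nowhere larger than the weight $(\ell+c)^m$ of [9].

Let $m>1$ and $\varepsilon=\log(\rho/\beta)\to0$. Then $t^*\sim(m-1)b/\varepsilon$ and $\kappa\sim(m-1)^{m-1}(b/\varepsilon)^m$, so

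$$\Phi(1)\sim m\Big(\frac{m-1}{e}\Big)^{m-1}\Big(\frac b\varepsilon\Big)^m.$$

The corresponding distortion in [9] is $(1+c)^m\sim(mb/\varepsilon)^m$ for the least admissible $c$. This is larger by the factor $[em/(m-1)]^{m-1}$, which grows exponentially in $m$.

(2) Iterating (3) gives the $J$-stage bound $P_{f_1}\cdots P_{f_J}w\le\gamma^Jh_J(w)$, which is attained in the process of (b). One-stage contraction gives $\rho^J\Phi(w)$ instead. At a state with $w=s$, take $\rho=\gamma h_{J+1}(s)/h_J(s)$, provided this lies in $(\gamma,1)$. The ratios $h_{n+1}(s)/h_n(s)$ are nonincreasing, so $\theta^nh_n(s)$ is largest at $n=J$. By Lemma 3,

$$\rho^J\Phi(s)\le e\,\gamma^Jh_J(s).$$

Thus one-stage contraction loses at most a factor $e$. The weights of [9] lose at least $e^m$ as $J\to\infty$, since $(1+b/c)^Jc\ge e(J-1)b$ for all $c>0$.

The constant $e$ in (b) cannot be lowered. In the manner of [9, Lemma 3], form the norm $\sup\rho^{-n}\|P_{f_1}\cdots P_{f_n}u\|_w$, the supremum being over all $n\ge0$ and all policies. It makes every $T_f$ a $\rho$-contraction, with $D=\Gamma(1)$. For $h(s)=s+b$ and $\theta\uparrow1$ we have $\Phi(1)=\theta b/(1-\theta)\sim e\,\Gamma(1)$.

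(3) Consider a Markov decision process with countable $S$ and finite $A$. *Its maximal expected total discounted absolute reward is finite, at every state and for every discount factor below 1, if and only if there are $M,w,h$ as in (C) with $|r|\le Mw$ and $\int w\,dq\le h(w)$.*

Sufficiency follows from (a). For necessity, fix a constant discount factor $\beta$ and let $\beta<\rho<1$. By the optimality equation, the optimal value for the reward $1+|r|$ at discount factor $\beta/\rho$ is a $\rho$-weight. Now apply (c) with $\gamma=\beta$.

(4) Neither the regularity in (c) nor the null set in (i) can be dropped. Take $\beta(x,a)\equiv\beta=\gamma$, an absorbing state $\partial$, and states $\langle k,n\rangle$ with $k\ge1$ and $n\ge0$. From $\langle k,n\rangle$ the process earns $kn$ and moves to $\langle k,n+1\rangle$. All other rewards are zero. If (C) holds, then (1) gives

$$kn/M\le w(\langle k,n\rangle)\le(1+\varepsilon)^n[w(\langle k,0\rangle)+c_\varepsilon/\varepsilon].$$

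Divide by $k$, and let successively $k\to\infty$, $\varepsilon\to0$ and $n\to\infty$. It follows that $w(\langle k,0\rangle)/k\to\infty$.

First let $A=\{1,2,\dots,\infty\}$, and add one state from which action $k$ leads to $\langle k,0\rangle$ with probability $1/k$ and otherwise to $\partial$. Then $S$ is countable, $A$ is compact, and integrals of bounded functions are continuous in $a$. But $\int w\,dq$ is unbounded in $a$ at the added state, so (C) fails.

Alternatively, allow only one action, and add a state for every sequence $(k_1,k_2,\dots)$ of positive integers. From it the process moves to $\langle k_i,0\rangle$ with probability $2^{-i}/k_i$ $(i\ge1)$, and otherwise to $\partial$. For a sufficiently fast sequence $\int w\,dq=\infty$, so (C) fails again.

In both examples a $\beta(1+1/c)$-weight exists for every $c\ge1$. It equals $k(n+c)$ at $\langle k,n\rangle$, 1 at $\partial$, and $c+1$ at the added states.

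(5) Lemma 4 also yields a partial converse for Lippman's original conditions, without continuity assumptions. Let $A$ be countable and $Qu\equiv\sup_a\int u\,dq$. His conditions imply $Q^n\ell^m\le(\ell+nb)^m$. Conversely, suppose that $g\ge\max\{1,|r|\}$ and

$$Q^ng^{1+\delta}\le(n+1)^\sigma K\qquad(n\ge0)$$

for some $\delta>0$, some $\sigma\ge0$ and a finite function $K$. *Then Lippman's conditions hold for every integer $m>\max\{1,(\sigma+1)/\delta\}$.*

To see this, take $\tilde q=q$, $N_k=2^k$, $\varepsilon_k=2^{-k/m}$ and $t_k=\sum_n(1+\varepsilon_k)^{-n}Q^n(g-N_k)^+$. Since $(g-N)^+\le N^{-\delta}g^{1+\delta}$, the function $t_k$ is at most a fixed multiple of $2^{-k\delta}2^{k(\sigma+1)/m}K$. Hence $w$ is finite. Choosing $j$ in Lemma 4 with $2^{j-1}\le s<2^j$ gives, for some constant $b$,

$$h(s)\le s+bs^{1-1/m}\le(s^{1/m}+b)^m.$$

So $\ell=w^{1/m}$ satisfies Lippman's last inequality, and hence all of them. The first example of Remark 4 shows that $\delta=0$ does not suffice.

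(6) Finally, consider the $M/G/1$ queue with removable server treated in [7] and [9]. With $n$ customers present, the next queue length is $n+1$ if the server is off. If it is on, the next length is $(n-1)^++\xi$, where $\xi$ is the number of arrivals during a service. Suppose that the one period costs lie between two positive multiples of $\exp(n^\eta)$, with $0<\eta<1$.

Lippman's conditions fail for every $\ell$ and $m$, because costs grow faster than any polynomial while the server stays off. Take instead $w=\exp(n^\eta)$, and put $\zeta=\max\{1,\xi\}$. Then

$$w^{-1}\int w\,dq\le E\exp[(n+\zeta)^\eta-n^\eta].$$

The integrand is at most $\exp(\zeta^\eta)$ and tends to 1 as $n\to\infty$. So (1) holds with $\gamma=\beta$ as soon as $E\exp(\xi^\eta)<\infty$. This moment is finite whenever any weight exists, as the transition from the empty queue shows. The queue has countably many states and two actions. By (c), conditions (C) therefore cover every cost structure for which weights with factors arbitrarily close to $\beta$ exist.
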